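# Subtree Extractive Summarization with the Optimal Ratio $1-e^{-1}$ from an Exact Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This study improves the performance guarantee for joint sentence extraction and compression. The task is to maximize a monotone submodular score over rooted subtrees of dependency trees, under an integer length limit $L$. Morita et al. (2013) obtained the ratio $\frac12(1-e^{-1})$ using an exact local search that finds the best subtree of each cost. With the same local search, we obtain the ratio $1-e^{-1}$, with no $\varepsilon$ loss. The algorithm is deterministic, and its number of calls to the local search is polynomial in $L$ and the number of nodes. No larger constant is possible with polynomially many calls and score evaluations. The degree of our polynomial is a very large absolute constant, so we also analyze cheaper settings of the algorithm. The cheapest attains the ratio $\frac12$ with at most $L^2$ calls.

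## 1 Introduction

A short summary can carry more information if its sentences are compressed while they are being selected. Morita et al. (2013) modeled this joint task as the extraction of rooted subtrees from dependency trees. The score is submodular, as in successful models of sentence extraction (Lin and Bilmes, 2011), and a node shared by several selected subtrees is paid for once. Their greedy algorithm reaches the exponentially many subtrees through a *local search*, and it guarantees $\frac12(1-e^{-1})\approx0.316$ of the optimum.

Without compression, the optimal ratio $1-e^{-1}\approx0.632$ has long been known. It is obtained by enumerating a few items of the optimal solution before running the greedy algorithm (Sviridenko, 2004). The score of these items pays for the last greedy item, which may not fit in the budget. This method does not carry over to subtrees, because even one subtree has exponentially many candidates. Paths from a root are few enough to enumerate, but they may carry almost none of the score.

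We show that enumerating paths is nevertheless sufficient if the greedy loop is replaced by a table that keeps one summary for each length. The analysis rests on a dichotomy. A subtree that does not fit can be trimmed, wasting at most the cost of one of its paths. If such paths are cheap, the waste is smaller than the advantage that discrete steps have over the continuous greedy rate. If they are expensive, then some part of the optimum has unequal shares of the score and the cost, either before or after a few of these paths are enumerated. This imbalance speeds up the early steps enough to pay for the last one.

Given the exact local search, the resulting algorithm has the ratio $1-e^{-1}$ for every normalized monotone submodular score (Theorem 1). This doubles the earlier guarantee and is optimal. The proof enumerates a constant but impractically large number of paths. With only $k$ paths, the ratio is at least $\max\{\frac12,\frac{k}{k+1}(1-e^{-1})\}$ (Theorem 2). Our contribution is theoretical, and we report no experiments.

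## 2 Related Work

A set function is *submodular* if the gain of adding an element never increases as the set grows. For monotone submodular maximization with explicitly listed items and additive costs, partial enumeration gives $1-e^{-1}$ (Khuller et al., 1999; Sviridenko, 2004). Two enumerated items suffice (Feldman et al., 2020; Kulik et al., 2021). Without enumeration, augmenting each greedy prefix by its best item gives $\frac12$ (Yaroslavtsev et al., 2020). Taking the better of the greedy solution and the best singleton has exact ratio about $0.42944$ (Baliga et al., 2026). The algorithm of Morita et al. (2013) reduces to this last method on one-node sentences, so a sharper analysis of it cannot reach $1-e^{-1}$.

Implicitly listed items have also been studied. Hochbaum and Pathria (1998) obtained $1-e^{-1}$ for coverage with unit costs, where the last item always fits. Cohen and Katzir (2008) obtained $1-e^{-1}-\varepsilon$ for a coverage problem with bins that have opening costs, which resemble trees of height one. For submodular scores on such bins, Cellinese et al. (2018) obtained $\frac12(1-e^{-\alpha})$ from an $\alpha$-approximate local search. For general cost functions, Zhang and Vorobeychik (2016) and Qian et al. (2017) obtained $\frac12(1-e^{-1})$ against a reduced budget. Maehara et al. (2019) obtained $1-e^{-1}-\varepsilon$ under dependency constraints, provided that descendants cost no less and gain no more than their ancestors. We make neither assumption.

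Another line of work uses only evaluations of the score. Sakaue et al. (2018) gave a fast summarizer whose guarantee decays with the number of leaves in a sentence. Belgi and Nutov (2026) gave a logarithmic approximation for the related submodular orienteering problem. The hardness of group Steiner tree on trees (Halperin and Krauthgamer, 2003) is an obstacle to constant ratios in that setting.

We borrow several tools. A table of summaries indexed by length was used as a heuristic by McDonald (2007), and Qian et al. (2017) keep a similar collection of solutions. Our node weights are the greedy vectors of Edmonds (1970). The tree decomposition and Lemma 2 are forms of standard separator and tour-splitting arguments. The proof of Theorem 2 adapts the treatment of the costliest optimal item by Yaroslavtsev et al. (2020) and Feldman et al. (2020). The main new argument consists of Lemmas 5 and 6 and their combination in the proof of Theorem 1.

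## 3 Budgeted Submodular Maximization over Subtrees

### 3.1 Problem Definition

The sentences form a rooted forest with $n$ nodes. Each node $v$ has a positive integer cost $c(v)$, and $c(X)$ is the total cost of a node set $X$. A *valid* subtree is a subtree of one sentence that contains its root. A node set is *closed* if it contains the parent of each of its non-root members. The closed sets are exactly the unions of valid subtrees, including the empty union. A *leaf* of a closed set is a member with no child in that set.

As in Morita et al. (2013), the score and the cost of a collection of subtrees depend only on the nodes it covers. We therefore identify a summary with a closed set, and the problem is

$$\max\{f(S): S\text{ is closed},\ c(S)\le L\}. \tag{1}$$

The score is normalized ($f(\emptyset)=0$), monotone, and submodular as a function of the selected subtrees. Hence, for closed sets $A\subseteq B$ and a valid subtree $t$,

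$$f(A\cup t)-f(A)\ \ge\ f(B\cup t)-f(B). \tag{2}$$

The *local search* $\mathrm{LS}(A,b)$ takes a closed set $A$ and an integer $b$. It returns a set $A\cup t$ of maximum score, where $t$ is empty or is a valid subtree with $c(t\setminus A)\le b$. This is the subroutine that Morita et al. implement in their Algorithm 2 (see Section 4.2).

### 3.2 Algorithm

Algorithm 1 starts from each *seed*, that is, each feasible union of at most $k$ paths from roots. The entry $T_\ell$ is the best summary found that spends at most $\ell$ beyond the seed. Ties are broken by any fixed rule.

**Algorithm 1** Seeded table of summaries, with parameter $k$.

1. $G\leftarrow\emptyset$
2. **for** each closed set $Z$ with at most $k$ leaves and $c(Z)\le L$ **do**
3. $\quad T_0\leftarrow Z$
4. $\quad$ **for** $\ell=1,\dots,L-c(Z)$ **do**
5. $\qquad T_\ell\leftarrow$ a set of maximum score among $\mathrm{LS}(T_{\ell-b},b)$, $b=1,\dots,\ell$
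6. $\quad G\leftarrow$ the better of $G$ and $T_{L-c(Z)}$
7. **return** $G$

By induction, $T_\ell$ is closed, contains $Z$, and costs at most $c(Z)+\ell$. Thus $G$ is feasible. A seed is determined by its leaves, so the algorithm makes at most $(n+1)^kL^2$ calls to the local search. Let $S^*$ be an optimal solution of (1).

**Theorem 1** *Let $f$ be normalized, monotone and submodular, and let the local search be exact. There is an absolute constant $k_0$ such that Algorithm 1 with $k=k_0$ satisfies*

$$f(G)\ \ge\ (1-e^{-1})\,f(S^*).$$

*One may take $k_0=2\cdot10^{14}$.*

**Proof.** See the appendix.

**Theorem 2** *Under the same assumptions, for every $k\ge0$, Algorithm 1 satisfies*

$$f(G)\ \ge\ \max\Big\{\frac12,\ \frac{k}{k+1}(1-e^{-1})\Big\}f(S^*).$$

*For $k\ge2$, it also satisfies $f(G)\ge0.51\,f(S^*)$.*

**Proof.** See the appendix.

### 3.3 Relation with Lower Bounds and Greedoids

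The ratio in Theorem 1 is optimal. If every sentence is a single node of cost one, then (1) is submodular maximization under a cardinality constraint, and the local search takes $O(n)$ evaluations of $f$. For any fixed $\varepsilon>0$, the ratio $1-e^{-1}+\varepsilon$ cannot be achieved for that problem with polynomially many evaluations (Nemhauser and Wolsey, 1978). Achieving it for explicit coverage functions is NP-hard (Feige, 1998).

Morita et al. (2013) also discuss more general valid sets that are closed under union, such as those arising from directed branching greedoids. The ratio $\frac12$ for $k=0$ holds for all such families, as we note after the proof of Theorem 2. Our other guarantees use the tree structure of Problem (1).

## 4 Application to Extraction and Compression

### 4.1 Objective Function

The score used by Morita et al. (2013) is

$$f(S)=\sum_w qsb(w)\sum_{i=0}^{count_S(w)-1}d^{\,i}+\gamma\,\big(c(S)-sent(S)\big). \tag{3}$$

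Here $qsb(w)\ge0$ is the relevance of word $w$, $0\le d\le1$, and $\gamma\ge0$. The summary has $sent(S)$ sentences, of which $count_S(w)$ contain $w$.

Each word contributes a nondecreasing concave function of a coverage function. The last term is additive over nodes, with weight $\gamma(c(v)-1)\ge0$ on roots and $\gamma c(v)$ elsewhere. Hence (3) satisfies our assumptions. Obligatory cases are handled by merging adjacent nodes, which preserves the forest structure.

### 4.2 Local Search

Fix a summary $A$ and a sentence with $N$ nodes, total cost $C$, and $R$ word types that occur in it more than once. The gain of a valid subtree of this sentence has two parts. One is additive over the nodes, and the other depends only on which repeated words the subtree contains.

The dynamic program of Morita et al. (2013) stores, at each node, a best subtree for each cost and each set of repeated words. It runs in time $O(NC^24^R)$. To compute $\mathrm{LS}(A,b)$, we run it on every sentence, giving the nodes of $A$ cost zero, and take the best entry of cost at most $b$. Costs count characters, so they are bounded by the input length, and we may assume that $L$ is as well. Theorem 1 now gives the following.

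**Corollary 1** *If each sentence has $O(\log n)$ repeated word types, then Problem (1) with the score (3) has a deterministic polynomial-time $(1-e^{-1})$-approximation algorithm.*

## 5 Conclusions and Future Work

Given an exact local search, subtree extraction admits the same optimal ratio $1-e^{-1}$ as sentence extraction. We have not optimized $k_0$, and we do not know whether two or three paths already suffice. It also remains open whether the ratio extends to directed branching greedoids, where paths can no longer be enumerated.

## Appendix

We use the following notation. Write $O=S^*$ and scale $f$ so that $f(O)=1$; the case $f(O)=0$ is trivial. List $O$ as $v_1,v_2,\dots$ with parents before children, and let $O_i=\{v_1,\dots,v_i\}$. For a closed set $A$, define

$$m_A(v_i)=f(A\cup O_i)-f(A\cup O_{i-1}),\qquad a=m_\emptyset .$$

Weights are extended to sets by summation, so $a(O)=1$.

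**Lemma 1** *Let $A$ be closed.*

1. *$0\le m_A(v)\le a(v)$ for $v\in O$, and $m_A(v)=0$ for $v\in O\cap A$.*
2. *$m_A(O)\ge1-f(A)$.*
3. *If $X\subseteq O$ and $A\cup X$ is closed, then $f(A\cup X)\ge f(A)+m_A(X)$.*

**Proof.** Adding $v_i$ to a closed set that contains its proper ancestors is the same as adding the path from the root to $v_i$. So (2) applies to such additions, and with monotonicity it gives the first claim. The second follows from $m_A(O)=f(A\cup O)-f(A)$. For the third, add the nodes of $X$ in the listed order. The node $v_i$ is added to the closed set $A\cup(X\cap O_{i-1})\subseteq A\cup O_{i-1}$, so it gains at least $m_A(v_i)$. □

**Lemma 2** *Let $p$ be a rooted tree with positive node costs $c$ and nonnegative node weights $m$. Let $h$ be the largest cost of a path starting at its root. For $0\le b\le c(p)$, there is a set $X\subseteq p$, closed in $p$, with $c(X)\le b$ and $m(X)\ge m(p)(b-h)/c(p)$.*

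**Proof.** If $b\le h$, take $X=\emptyset$. Otherwise, lay out the nodes in preorder around a circle, giving $v$ an arc of length $c(v)$, and mark the end of each arc. Choose a uniformly random arc $J$ of length $b-h$, and let $Y$ be the set of nodes whose marks lie in $J$. The expectation of $m(Y)$ is $m(p)(b-h)/c(p)$. Fix a $J$ attaining at least this value.

If $Y=\emptyset$, take $X=\emptyset$. Otherwise, let $v$ have the first mark in $J$, and let $X$ consist of $Y$ and the ancestors of $v$. The arcs of $Y\setminus\{v\}$ lie inside $J$, so $c(X)\le(b-h)+h=b$.

The set $Y$ is a preorder interval starting at $v$, possibly together with a preorder prefix. A prefix is closed. Since the descendants of a node are consecutive in preorder, an ancestor of a node of the interval either lies in the interval or is an ancestor of $v$. Thus $X$ is closed. □

**Pieces.** Consider the iteration of Algorithm 1 for a seed $Z\subsetneq O$, and put $W=c(O\setminus Z)\le L-c(Z)$. The *pieces* are the connected components of $O\setminus Z$. The top node of a piece is a root or has its parent in $Z$. The *trunk* of a piece is a costliest path in it starting at its top node. For a piece $p$, define

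$$\alpha_p=a(p),\qquad\beta_p=c(p)/W,\qquad\tau_p=c(\text{trunk of }p)/W .$$

Then $\sum_p\alpha_p\le1$ and $\sum_p\beta_p=1$. We write $\alpha(I)$ and $\beta(I)$ for sums over a set $I$ of pieces, and we put

$$P=\sum_p\alpha_p\beta_p,\qquad Q=\sum_p\beta_p^2 .$$

A *time* is a number $s\in\{0,1/W,\dots,1\}$, and the *gap* at time $s$ is $u(s)=1-f(T_{sW})$. The gap is nonincreasing and lies in $[0,1]$, and $f(G)\ge1-u(1)$. At time $s$, a piece $p$ *fits* if $s+\beta_p\le1$, and its *mass* is $m_p=m_{T_{sW}}(p)$. Since $Z\subseteq T_{sW}$, Lemma 1 gives

$$0\le m_p\le\alpha_p,\qquad\sum_pm_p\ge u(s). \tag{4}$$

Let $X$ be a nonempty set closed in a piece. Together with its ancestors in $Z$, it forms a valid subtree. Adding this subtree to $T_{sW}$ costs at most $c(X)$, and by Lemma 1 it gains at least $m_{T_{sW}}(X)$. Line 5 of the algorithm therefore yields

$$u(s+\beta_p)\le u(s)-m_p\qquad\text{if $p$ fits}, \tag{5}$$

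$$u(1)\le u(s)-m_p\,\frac{1-s-\tau_p}{\beta_p}\qquad\text{if $p$ does not fit}. \tag{6}$$

For (5) we take $X=p$. For (6) we take $X$ from Lemma 2 with $b=(1-s)W$.

**The basic seed.** Let $D_v$ consist of $v$ and its descendants in $O$. For $\delta>0$, let

$$Z_\delta=\{v\in O: a(D_v)>\delta\}.$$

This set is closed. The sets $D_v$ of its leaves are disjoint, so it has fewer than $1/\delta$ leaves. Each of its pieces equals $D_v$ for some $v\notin Z_\delta$. Hence, for this seed, $\alpha_p\le\delta$ for all $p$, and $P\le\delta$.

Lemmas 3 to 6 hold for any seed $Z\subsetneq O$. A *move of rate $\lambda$* from time $s$ is a time $s'>s$ with $u(s')\le u(s)e^{-\lambda(s'-s)}$.

**Lemma 3** *Let $\psi$ be a nondecreasing real function on $[0,1]$. Suppose that there is a move of rate $\psi(1-s)$ from every time $s<1$ with $\psi(1-s)>0$. Then, for every time $s$,*

$$u(1)\le u(s)\exp\Big(-\int_0^{1-s}\psi(r)\,dr\Big).$$

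**Proof.** We use backward induction on $s$. If $s=1$ or $\psi(1-s)\le0$, the integral is nonpositive and the claim is immediate. Otherwise, take a move to $s'$, apply the claim at $s'$, and use $(s'-s)\psi(1-s)\ge\int_{1-s'}^{1-s}\psi(r)\,dr$. □

The next lemma bounds the loss caused by pieces that do not fit.

**Lemma 4** *If $u(1)>e^{-1}$, then $u(1)\le u(s)\exp(-(1-s)+eP)$ for every time $s$.*

**Proof.** Let $\psi(r)=1-e\sum_{p:\beta_p>r}\alpha_p$. This function is nondecreasing, and $\int_0^{1-s}\psi\ge1-s-eP$.

Consider a time $s<1$ with $\psi=\psi(1-s)>0$, and write $u=u(s)$. Since $eu>1$, the pieces that do not fit have total mass at most $u(1-\psi)$, by (4). The pieces that fit thus have total mass at least $u\psi>0$, so one of them has $m_p\ge u\psi\beta_p$. By (5), this gives a move of rate $\psi$, and Lemma 3 applies. □

A set of pieces with a smaller share of the score than of the cost can compensate for this loss.

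**Lemma 5** *Suppose that $u(1)>e^{-1}$. Let $I$ be a set of pieces with $\alpha(I)\le x$ and $\beta(I)\ge y$, where $0\le x<y\le1$. If $\beta_p\le\frac14$ for all $p\notin I$, then*

$$(y-x)^2<11\,P\,y(1-x).$$

**Proof.** Put $\Delta=y-x$, $z=\Delta/(2y)$ and $\kappa=\Delta/(2(1-x))$, so that $z,\kappa\in(0,\frac12]$. Starting from $s=0$, we advance while $u(s)>1-z$ and maintain

$$s\le(1-\kappa)\ln(1/u(s)). \tag{7}$$

This holds at $s=0$. Suppose that it holds at $s$ and that $u=u(s)>1-z$. Then $s<\ln2<\frac34$, so all pieces outside $I$ fit. Moreover, $yu-x=\Delta-y(1-u)>\Delta/2$, and in particular $u>x$.

The pieces outside $I$ have total mass at least $u-x$ and total cost share at most $1-y$. One of them therefore has $m_p>0$ and

$$\frac{\beta_p}{m_p}\le\frac{1-y}{u-x}=\frac1u\Big(1-\frac{yu-x}{u-x}\Big)\le\frac{1-\kappa}{u}.$$

By (5), $\ln(u(s)/u(s+\beta_p))\ge m_p/u\ge\beta_p/(1-\kappa)$. Hence (7) holds at time $s+\beta_p$.

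We eventually reach a time $s$ that satisfies (7) and $u(s)\le1-z$. Lemma 4 gives

$$1>\ln\frac1{u(1)}\ \ge\ \ln\frac1{u(s)}+1-s-eP\ \ge\ 1+\kappa z-eP .$$

Thus $\kappa z<eP$, and the claim follows from $4e<11$. □

Let $\eta=1/100$. Call a piece *heavy* if $\tau_p>\eta^2\beta_p$, and *light* otherwise. Let $P_{\rm hv}$ be the sum of $\alpha_p\beta_p$ over the heavy pieces. The next lemma weighs the advantage of discrete steps against the waste from trimming.

**Lemma 6** *If $u(1)>e^{-1}$ and $\beta_p\le\frac18$ for all pieces, then $Q/4<e(P_{\rm hv}+\eta P)$.*

**Proof.** With $[\cdot]$ denoting an indicator, define

$$\xi_p(r)=\begin{cases}e\alpha_p[r<\beta_p]&\text{if $p$ is heavy},\\ 2\eta\beta_p[r<\beta_p]+e\alpha_p[r<\eta\beta_p]&\text{if $p$ is light},\end{cases}$$

$$\psi(r)=\begin{cases}1-\sum_p\xi_p(r)&\text{if }r<\frac18,\\ 1+Q/3&\text{if }r\ge\frac18 .\end{cases}$$

The function $\psi$ is nondecreasing. To check the hypothesis of Lemma 3, fix a time $s<1$ and write $r=1-s$, $u=u(s)$ and $\psi=\psi(r)$. Suppose that $\psi>0$ and that there is no move of rate $\psi$. By (5), every piece that fits then satisfies

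$$m_p<u(1-e^{-\psi\beta_p}). \tag{8}$$

First let $r\ge\frac18$. All pieces fit, and $\psi\beta_p\le1$. We have $1-e^{-z}\le z-z^2/3$ for $0\le z\le1$. Summing (8) and using (4), we obtain $1<\psi-\psi^2Q/3\le1$, a contradiction.

Now let $r<\frac18$, so that $\psi\le1$. We claim that $m_p<u(\psi\beta_p+\xi_p(r))$ for every piece.

- If $p$ fits, this follows from (8).
- If $p$ is heavy with $r<\beta_p$, or light with $r<\eta\beta_p$, then $m_p\le\alpha_p\le eu\alpha_p\le u\,\xi_p(r)$. The claim follows since $u\psi\beta_p>0$.
- Otherwise, $p$ is light and $\eta\beta_p\le r<\beta_p$, so $\tau_p\le\eta r$. There is no move to time $1$, so (6) gives $u(1-\psi r)<u(1)\le u-m_p(1-\eta)r/\beta_p$. Hence $m_p<u\psi\beta_p/(1-\eta)\le u(\psi+2\eta)\beta_p$.

Summing over all pieces gives $\sum_pm_p<u$, contrary to (4).

Lemma 3 therefore applies. Since $u(0)\le1$ and $u(1)>e^{-1}$, it yields

$$1>\int_0^1\psi(r)\,dr\ \ge\ 1+\frac{7Q}{24}-2\eta Q-e\eta P-eP_{\rm hv}.$$

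The claim follows from $\frac7{24}-2\eta>\frac14$. □

**Proof of Theorem 1.** Let $\delta=10^{-14}$ and $k=2/\delta$, and suppose that $f(G)<1-e^{-1}$. Then every closed $Z\subseteq O$ with at most $2/\delta$ leaves is a seed, differs from $O$, and has $u(1)>e^{-1}$. We work with the seed $Z_\delta$ until the last case below.

*Step 1: every piece has $\beta_p\le\frac18$.* Otherwise, the set $I=\{p:\beta_p>\frac18\}$ is nonempty and has at most seven members. Lemma 5 with $x=7\delta$ and $y=\frac18$ gives $(\frac18-7\delta)^2<11\delta/8$, which is false.

*Step 2: $P\le4Q$.* Let $J=\{p:\alpha_p>2\beta_p\}$ and $M=\alpha(J)$. If $M>0$, apply Lemma 5 to the pieces outside $J$, with $x=1-M$ and $y=1-M/2$. This gives $M^2/4<11PM$. So $M\le44P$ in all cases. Pieces in $J$ have $\beta_p<\delta/2$, and hence

$$P\le2Q+\delta M/2\le2Q+22\delta P .$$

This implies $P\le4Q$.

*Step 3: a few heavy pieces have a cost share much larger than $P$.* Lemma 6 and Step 2 give $P/16<3P_{\rm hv}+3P/100$. Thus $P<100P_{\rm hv}$, and in particular a heavy piece exists.

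Form a set $H$ by taking heavy pieces in nonincreasing order of $\beta_p$. Stop as soon as $|H|=1/\delta$, or $\beta(H)\ge\frac18$, or no heavy piece remains. Put $\sigma=\beta(H)$. By Step 1, $0<\sigma\le\frac14$.

If $\sigma\ge\frac18$, then $P_{\rm hv}\le P\le\delta\le8\delta\sigma$. If $\sigma<\frac18$, a heavy piece can be left out only when $|H|=1/\delta$, and then it has $\beta_p\le\delta\sigma$. The pieces left out thus contribute at most $\delta\sigma$ to $P_{\rm hv}$. So do the pieces in $H$, because $\alpha_p\le\delta$. In both cases $P_{\rm hv}\le8\delta\sigma$. Writing $\tau=\sum_{p\in H}\tau_p$, we have

$$P<800\,\delta\sigma,\qquad10^{-4}\sigma<\tau\le\sigma\le\tfrac14 . \tag{9}$$

*Step 4: $\tau^2<135P\sigma$.* If $\alpha(H)\le\sigma-\tau/3$, apply Lemma 5 with $I=H$, $x=\sigma-\tau/3$ and $y=\sigma$. This gives $\tau^2/9<11P\sigma$, which suffices.

Suppose instead that $\alpha(H)>\sigma-\tau/3$. Let $Z'$ be the union of $Z_\delta$ and the trunks of the pieces in $H$. It is a closed subset of $O$ with at most $2/\delta$ leaves, and $c(O\setminus Z')=(1-\tau)W$.

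Each piece of $Z'$ lies within an old piece $p$, so its cost share is at most $\beta_p/(1-\tau)\le\frac16$. For the same reason, the value $P'$ of $P$ for the seed $Z'$ satisfies $P'\le P/(1-\tau)\le4P/3$.

Let $I$ be the set of old pieces outside $H$. They are also pieces of $Z'$. Their total weight is at most $1-\alpha(H)$, which is less than $x:=1-\sigma+\tau/3$. Their new total cost share is

$$\frac{1-\sigma}{1-\tau}\ \ge\ (1-\sigma)(1+\tau)\ \ge\ 1-\sigma+\frac{2\tau}3=:y .$$

Here $0\le x<y\le1$ and $y(1-x)\le\sigma$. Lemma 5 for the seed $Z'$ gives $\tau^2/9<11P'\sigma\le15P\sigma$, as claimed.

Finally, (9) and Step 4 give

$$10^{-8}\sigma^2<\tau^2<135\cdot800\,\delta\,\sigma^2=1.08\cdot10^{-9}\sigma^2 .$$

This contradiction proves the theorem. □

**Proof of Theorem 2.** Let $\delta=1/(k+1)$. The set $Z_\delta$ has at most $k$ leaves, so it is a seed. We may assume that $Z_\delta\ne O$ and that $g:=u(1)>0$, since otherwise $G$ is optimal. Let $q$ be a piece of largest cost, and let $\rho(w)=\max\{w-\delta,\,g\}$.

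At any time $s\le1-\beta_q$, all pieces fit. We have $m_q\le\delta$ by (4), and $m_q\le u(s)-g$ by (5). The other pieces thus have total mass at least $\rho(u(s))>0$. Hence $\beta_q<1$, and some $p\ne q$ has $m_p\ge\rho(u(s))\beta_p/(1-\beta_q)$. Since $\rho$ is nondecreasing, (5) gives

$$\int_{u(s+\beta_p)}^{u(s)}\frac{dw}{\rho(w)}\ \ge\ \frac{\beta_p}{1-\beta_q}.$$

Starting from $s=0$, repeat this step until the time exceeds $1-\beta_q$. Summing, we obtain

$$\int_g^1\frac{dw}{\max\{w-\delta,\,g\}}\ \ge\ 1 . \tag{10}$$

Bounding the denominator below by $g$ gives $g\le\frac12$. If $g>\delta$, bounding it below by $w-\delta$ gives $g\le\delta+(1-\delta)e^{-1}$, and this inequality is trivial if $g\le\delta$. Thus $1-g\ge\frac{k}{k+1}(1-e^{-1})$.

For $k=2$, the integral in (10) equals $\frac1{3g}+\ln\frac2{3g}$. This expression decreases in $g$ and is less than $0.99$ at $g=0.49$, so $g<0.49$. Increasing $k$ only adds seeds. □

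For $k=0$, the seed is empty, and the bound $g\le\frac12$ uses only (5) and $\sum_pm_p\ge u(s)$. Both hold whenever the valid sets of each sentence are closed under union. Indeed, take one piece for each sentence used by $O$, and set $m_p=f(T_{sW}\cup p)-f(T_{sW})$. This proves the extension stated in Section 3.3.
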